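# A cartel-fringe model with a common deposit divided into leases: preemption along lease lines and a new Hotelling rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an oil market with a cartel and a fringe whose members hold adjacent leases over common deposits. Oil diffuses across lease lines and belongs to whoever extracts it. The deposit and the leases are arbitrary Lipschitz domains. The firms use pure history-dependent strategies, revised at fixed intervals, and we let their pumping capacities tend to infinity.

Suppose that the discounted net price has bounded variation, is locally bounded away from zero and never doubles in one jump. Then all Nash equilibria have the same limit payoffs: lease lines become absorbing boundaries, and each firm earns the value of an optimal stopping problem in its own lease. The factor two is sharp.

If the fringe has leaky storage and pays its cost on delivery, then for every cartel strategy all equilibrium prices converge to the price given by one concave program. The optimistic and pessimistic Stackelberg values then have a common limit. For uniform initial pressure and a cartel that waits, we express the limit price through the heat content of the leases.

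## 1 Introduction

Models of the oil market usually place the fringe at one of two extremes: each small producer has a sealed deposit, or all of them draw from one perfectly mixed pool. Actual deposits lie in between. Oil migrates gradually, and a producer decides where on its lease to pump as well as how fast.

The first extreme goes back to Salant (1976). Gilbert (1978), Newbery (1981) and Groot et al. (2003) have studied it with the cartel as a leader, and Benchekroun et al. (2026) have recently compared its Nash–Cournot and Stackelberg equilibria. The second has been analyzed by Wiszniewska-Matyszkiel and Wrona (2025), who show that a continuum of firms sharing a deposit behaves myopically. They list three extensions as open: flows between spatially distributed wells, extraction limits proportional to the remaining stock, and storage.

The literature on seepage has not agreed on a prediction. Khalatbari (1977) and Dasgupta and Heal (1979) have found that seepage acts like a higher interest rate. Kemp and Long (1980) have obtained efficient extraction under other conjectures about rivals, and McMillan and Sinn (1984) have found a family of equilibria. Reinganum and Stokey (1985) have shown that in a mixed pool the outcome depends decisively on the period of commitment. Storage of common property has been studied by Sinn (1984) and Gaudet et al. (2002).

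Explicitly spatial games are more recent. Kaffine and Costello (2011) consider connected patches with payoffs linear in the stock, a structure that we also exploit. Fabbri et al. (2024) construct Markov equilibria on networks, and Bressan and Shen (2009) prove existence of measure-valued equilibria in a stationary harvesting game. The closest work in spirit is Boucekkine et al. (2022), who obtain a border effect in a game of diffusing pollution, with uniqueness among open-loop and affine feedback equilibria. To our knowledge, no earlier result determines the outcome of all history-dependent equilibria of a spatial extraction game.

In this paper, we make the three extensions together and study the limit of large capacities, which is the usual setting of Hotelling (1931) models.

Firstly, for a given price path and any fixed period of commitment, all pure equilibria have the same limit payoffs, provided that the net price is positive, regular and never doubles in a jump (Theorem 2). Oil is extracted no later than it first reaches a lease line. Threats of retaliation do not help, and neither do stronger pumps.

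Secondly, with storage and large equal capacities, we locate the wells that are exactly myopic in open-loop equilibria (Theorem 4).

Thirdly, with storage and costs paid on delivery, the limit price is unique for every strategy of the cartel (Theorem 5). For uniform initial pressure and a waiting cartel we compute it (Theorem 6). It is not a Hotelling path for a constant higher interest rate.

Section 2 formulates the model and Section 3 discusses its assumptions. Section 4 contains the results and Section 5 concludes. Tools and proofs are in the Appendix.

## 2 Formulation of the model

A *field* is a bounded connected Lipschitz domain $\Omega\subset\mathbb R^n$, scaled to have diameter at most 1. It is divided into $N\ge2$ *leases* $A_1,\dots,A_N$. These are disjoint Lipschitz subdomains whose closures cover $\overline\Omega$. The *lease lines* form the closed null set $\Gamma=\bigcup_{i\ne j}(\overline A_i\cap\overline A_j)$. We count $\overline A_i\setminus\Gamma$ as part of $A_i$ and write $d(x)=\operatorname{dist}(x,\Gamma)$. Since the leases are Lipschitz, there is $\theta>0$ such that

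$$
\big|\{y\in\Omega\setminus A_i:|y-\xi|<\rho\}\big|\ge\theta\rho^n\qquad(\xi\in\Gamma,\ 0<\rho\le1,\ i\le N).\tag{1}
$$

A *plan* of firm $i$ is a measurable pumping intensity $u_i:\mathbb R_+\times A_i\to[0,\nu_i]$. We write $u$ for the profile of plans and $\nu=\min_i\nu_i$. The density of oil, which is proportional to pressure, follows Darcy's law:

$$
\partial_tS=LS-uS,\qquad L=\operatorname{div}(D(x)\nabla),\tag{2}
$$

with no flux through $\partial\Omega$. The matrix $D$ is measurable, symmetric, bounded and uniformly elliptic. The initial density $S_0\ge0$ is bounded and has integral 1.

Let $r>0$ be the interest rate. Let $\pi(t)\ge0$, with $\pi(t)=O(e^{-rt})$, be the present value of a barrel extracted at time $t$. Firm $i$ maximizes

$$
J_i=\int_0^\infty\!\!\int_{A_i}\pi(t)\,u(t,x)\,S(t,x)\,dx\,dt .
$$

**Definition 1.** Fix $\Delta>0$. In the *field game*, at each date $0,\Delta,2\Delta,\dots$ every firm observes the entire past and chooses its plan until the next date. An *equilibrium* is any Nash equilibrium in pure strategies. It is *open-loop* if the strategies ignore the observations.

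We now describe the market. The fringe consists of a unit continuum of copies of the field, so no fringe firm influences the price. The cartel has a separate deposit. It commits to a measurable path $q^c:\mathbb R_+\to[0,M^c]$ with $\int q^c\le S_0^c$. If the fringe sells $Q(t)\in[0,\alpha/\beta]$, the price is

$$
p=P(q^c+Q),\qquad P(q)=\min\{\alpha-\beta q,\ b\},\tag{3}
$$

where $\beta>0$ and $b$ is the price of a renewable substitute. The unit costs of the cartel and the fringe satisfy $0\le k^c<k^f<b<\alpha$. Put $B=b-k^f$. The cartel earns $J^c(q^c,p)=\int_0^\infty e^{-rt}(p-k^c)q^c\,dt$.

The fringe pays $k^f$ on delivery. Until then its oil may be kept in competitive tanks, where it is lost at a rate $\delta>0$. A sales path $Q$ is *feasible* for an extraction measure $\mu$ if

$$
\int_0^te^{\delta s}Q(s)\,ds\le\int_{[0,t]}e^{\delta s}\mu(ds)\qquad\text{for all }t.\tag{4}
$$

A barrel extracted at time $t$ is therefore worth

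$$
\pi_p(t)=\operatorname*{ess\,sup}_{s>t}\ e^{-\delta(s-t)}e^{-rs}(p(s)-k^f)^+ .
$$

**Definition 2.** A *reaction of the fringe* to $q^c$ consists of a jointly measurable family of profiles of plans, one for each field, and paths $Q,p$ satisfying (3), such that:

(a) in every field, the profile is the outcome of an equilibrium for $\pi=\pi_p$;

(b) $Q$ is feasible for the aggregate extraction $\mu$, and $\int e^{-rt}(p-k^f)Q\,dt=\int\pi_p\,d\mu$.

Condition (b) says that tank operators break even, which by Lemma A5 is the best they can do. Reactions need not be unique, so the cartel has an *optimistic* and a *pessimistic* Stackelberg value:

$$
J^+=\sup_{q^c}\ \sup_{\text{reactions}}J^c,\qquad J^-=\sup_{q^c}\ \inf_{\text{reactions}}J^c .
$$

## 3 Discussion of assumptions and solution concepts

Demand, the substitute and the strategies of the cartel are as in Wiszniewska-Matyszkiel and Wrona (2025), and so is the use of a continuum to justify price taking. Within a field, however, each firm now matters to its neighbors and can be punished by them.

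In a mixed pool, or in a network with one node per firm, a firm can protect its oil only by pumping from its whole stock. Under (2), it can pump at the edge of its lease and conserve the interior. This possibility drives our results. The race to drain neighboring tracts and the resulting wasteful surface storage are documented by Libecap and Wiggins (1984).

We do not require equilibria to be Markov or subgame perfect, and $\Delta$ may be arbitrarily small. It is, however, held fixed as capacities grow.

Theorem 2 applies with or without tanks. Without them, $\pi=e^{-rt}(p-k^f)$ and $k^f$ is an ordinary extraction cost. Theorems 5 and 6 use the tanks, with any $\delta>0$, and the assumption that $k^f$ is paid on delivery. Costless lifting up to a pressure-dependent limit follows Anderson et al. (2018).

## 4 Analysis

### 4.1 The fringe game given a price path

Put $R=\exp\big((r+\delta)\beta(1+S_0^c)/(\alpha-b)\big)$. Let $\Pi$ be the set of right-continuous paths $\pi$ such that

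$$
e^{-\delta t}\pi(t)\text{ is nonincreasing},\qquad R^{-1}Be^{-rt}\le\pi(t)\le Be^{-rt}.
$$

**Proposition 1.** (a) Every field game has an open-loop equilibrium.

(b) Every cartel strategy has a reaction, and $\pi_p\in\Pi$ for every reaction.

*Proof.* See Appendix B.1.

We follow a single particle of oil. Let $X$ be the reflecting diffusion generated by $L$, where $X_0$ has density $S_0$. Take an independent Poisson process of points $(s,z)\in\mathbb R_+^2$ with unit intensity. The *capture time* $\tau$ is the first $s$ for which there is a point with $z<u(s,X_s)$. By the Feynman–Kac formula, $S$ is the density of the uncaptured particle. Hence the extraction measure is the law of $\tau$, and

$$
J_i=\mathbb E[\pi(\tau);X_\tau\in A_i],\qquad\pi(\infty)=0 .
$$

Let $\sigma$ be the first time at which $X$ hits $\Gamma$. A stopping time $\vartheta$ of $X$, possibly randomized, is *admissible* if $\vartheta\le\sigma$. Define

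$$
W_i(\pi)=\sup_{\vartheta\text{ admissible}}\mathbb E[\pi(\vartheta);X_0\in A_i].
$$

This is what firm $i$ would earn if it kept all its oil but had to extract each particle by the time it reached a lease line.

**Theorem 2.** Fix the field, the leases, $S_0$ and $\Delta$. Consider a sequence of field games with $\nu\to\infty$, in which either

(i) $\pi$ is fixed, right-continuous, of bounded variation, at most $Be^{-rt}$, bounded away from zero on bounded intervals, and satisfies
$$\pi(t)<2\pi(t-)\quad\text{for all }t>0;$$

(ii) or $\pi$ varies arbitrarily in $\Pi$.

Choose any equilibrium of each game. Then:

(a) $(\tau-\sigma)^+\to0$ in probability, and the share of oil extracted by a firm other than its initial owner tends to zero;

(b) in case (i), $J_i\to W_i(\pi)$ for every $i$.

*Proof.* See Appendix B.2.

The ratios of the capacities $\nu_i$ are unrestricted. In the limit, the payoff of a firm depends only on the price path and its own lease.

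The reason is as follows. A particle on a lease line can be seized by either of two firms. Both leave it alone only if each expects at least its current value, so its value must double before it is captured. At a date when $\pi$ peaks, waiting is worthless and the lines become absorbing. A particle that touches a line slightly earlier returns to it too soon for its value to double, so cooperation unravels backward in time. This resembles the centipede game of Rosenthal (1981) and preemption in Fudenberg and Tirole (1985). Here the argument has to withstand arbitrary retaliation, which is possible because a firm can seal off its own lease.

**Proposition 3.** In Theorem 2, the factor 2 cannot be replaced by any larger number.

*Proof.* Let $\Omega=(-\frac12,\frac12)$ be split at 0, with $L=\partial_x^2$ and equal capacities. Given $\Theta>2$, choose $T>0$ with $\Theta e^{-rT}>2$. Up to a constant factor, let $\pi(t)=e^{-rt}$ for $t<T$ and $\pi(t)=\Theta e^{-rt}$ for $t\ge T$. Let $u=0$ before $T$ and $u=\nu$ afterwards.

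After $T$, a particle in the ground is worth less than $\pi(t)$. By symmetry, a particle starting in $A_i$ is in $A_i$ at any later time with probability at least $\frac12$. So before $T$ it is worth to its current owner at least $\frac12\frac{\nu}{\nu+r}\Theta e^{-rT}$, which exceeds $\pi(t)$ for large $\nu$. By Lemma A3, $u$ is an equilibrium. Since $\tau\ge T$, conclusion (a) fails. ∎

### 4.2 Myopic wells

We call a well *myopic* if it pumps at full capacity whatever the future prices are. For open-loop equilibria, such wells can be located at finite capacities.

**Theorem 4.** Let all capacities equal $\nu$ and let $\pi\in\Pi$. There are $c,C,\nu_0>0$, depending only on $\Omega,D,\theta,r,\delta,R$, such that every open-loop equilibrium has the following properties.

(a) If $\nu\ge\nu_0$, then $u(t,x)=\nu$ for a.e. $(t,x)$ with $d(x)\le c\,\nu^{-1/2}\log\nu$.

(b) Let $g\in(0,1]$ and let $\nu$ be large enough, depending also on $g$. Then $u(t,x)=0$ for a.e. $(t,x)$ such that $d(x)\ge C\nu^{-1/2}\log\nu$ and $\pi(t+s)\ge(1+gs)\pi(t)$ for all $s\in[0,g]$.

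*Proof.* See Appendix B.3.

The constants do not depend on $N$, and all regular grids in a cube satisfy (1) with one $\theta$. For $\nu\ge\nu_0$ and a sufficiently fine grid, the strip in (a) covers the field. Full capacity is then the only open-loop equilibrium. Thus the myopic fringe of Wiszniewska-Matyszkiel and Wrona (2025) describes narrow leases, while on wide leases it describes the wells near the lines.

### 4.3 The reaction of the fringe and the problem of the cartel

Let $\mathcal Q$ be the weak* closure in $L^\infty$ of the set of sales paths that are feasible for the law of some admissible time. It is convex and weak* compact. Given $q^c$, consider the concave program

$$
\max_{Q\in\mathcal Q}\ \mathcal W(Q),\qquad\mathcal W(Q)=\int_0^\infty e^{-rt}\int_0^{Q(t)}\big(P(q^c(t)+y)-k^f\big)\,dy\,dt.\tag{5}
$$

This is Hotelling's problem with absorbing lease lines.

**Theorem 5.** Consider the market of Section 2, with all data fixed except the capacities.

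(a) Problem (5) has a solution $Q^*$. The price $p^*[q^c]=P(q^c+Q^*)$ is the same for all solutions.

(b) As $\nu\to\infty$,
$$
\sup_{q^c}\ \sup_{\text{reactions}}\ \int_0^\infty e^{-rt}\big|p-p^*[q^c]\big|^2dt\to0 .
$$

(c) Both $J^+$ and $J^-$ tend to $J^*=\sup_{q^c}J^c(q^c,p^*[q^c])$. A strategy within $\varepsilon$ of this supremum earns at least $J^+-\varepsilon-o(1)$ against every reaction.

*Proof.* See Appendix B.4.

Wiszniewska-Matyszkiel and Wrona (2025, Section 3) object to Stackelberg equilibria that rely on a selection which the leader cannot enforce. By (c), no selection is needed in the limit.

### 4.4 Extraction phases

Let $S_0$ be constant and put $H(t)=\mathbb P(\sigma>t)$. This is the normalized *heat content* of the leases:

$$
H(t)=\sum_kc_ke^{-\lambda_kt},\qquad c_k\ge0,\quad\sum_kc_k=1,\tag{6}
$$

where $\lambda_k>0$ are the eigenvalues of $-L$ with absorption on $\Gamma$. The flow into the lease lines is $F=-H'$.

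**Theorem 6.** Let $S_0$ be constant and $q^c=0$. There are $z_0>0$ and $0<t_1\le t_2<T^f<\infty$ such that the limit price is the continuous path

$$
p^*(t)=\begin{cases}
k^f+z_0e^{(r+\delta)t},&0\le t\le t_1,\\
\alpha-\beta F(t),&t_1<t<t_2,\\
k^f+Be^{-r(T^f-t)},&t_2\le t\le T^f,\\
b,&t>T^f.
\end{cases}
$$

With $Q^*=(\alpha-p^*)/\beta$ on $[0,T^f]$, these constants satisfy

$$
\int_0^{t_1}e^{\delta t}(F-Q^*)\,dt=0,\qquad\int_{t_2}^{T^f}Q^*\,dt=H(t_2).
$$

The price is the same if the cartel waits until $T^f$ and then sells at a rate of at most $(\alpha-b)/\beta$.

*Proof.* See Appendix B.5, where the constants are constructed.

In the first phase, the wells along the lines flood the market and fill the tanks. In the second, which may be empty, the tanks are dry and the price is determined by the flow into the lines. Only in the third are the interior wells opened, and the net price then grows at exactly the rate of interest. The first phase is never empty, so some oil is wasted, although in the limit no firm takes any from its neighbors.

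## 5 Conclusions and further research

Once firms choose where to pump, the indeterminacy of seepage models disappears at large capacities, under the conditions of Theorem 2. Common ownership then acts through a single constraint: oil must be extracted by the time it reaches a lease line. The fringe is myopic along the lines and forward-looking away from them.

We have reduced the problem of the cartel to an optimization against the single-valued map $p^*$, but we have not solved it in closed form. We have also not treated market equilibrium without storage, where the net price can vanish or more than double. By Proposition 3, a cartel able to create such jumps may be able to suspend the race within the fringe.

## Appendix A. Methodology

### A.1 Tools

The letters $c,C$ denote positive constants that may change from line to line.

**Theorem A1** (Sturm 1996; Gyrya and Saloff-Coste 2011, Chapter 3). The operator $L$ with the no-flux condition generates a strong Markov process on $\overline\Omega$ with continuous paths, defined for every starting point. It has a positive symmetric transition density $\varphi_t$, and for $t\le1$

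$$
c\,t^{-n/2}e^{-C|x-y|^2/t}\le\varphi_t(x,y)\le C\,t^{-n/2}e^{-c|x-y|^2/t}.\tag{A1}
$$

A standard consequence is

$$
\mathbb P_x\Big(\sup_{s\le t}|X_s-x|\ge\rho\Big)\le Ce^{-c\rho^2/t}\qquad(t,\rho>0).\tag{A2}
$$

By symmetry of $\varphi_t$, the density of $X_t$ never exceeds $\|S_0\|_\infty$.

**Theorem A2** (Fan 1952; Glicksberg 1952). A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values.

### A.2 Technical lemmas

Fix a profile $u$ and start the particle at $(t,x)$. With $Z_s=\exp(-\int_t^su(y,X_y)\,dy)$, its value to firm $i$ is

$$
v_i(t,x)=\mathbb E_{t,x}\int_t^\infty Z_s\,u(s,X_s)\,\pi(s)\,1_{A_i}(X_s)\,ds .
$$

Thus $J_i=\int S_0\,v_i(0,\cdot)$. A *rule* for firm $i$ is a progressively measurable intensity $u'_s$, possibly randomized, that lies in $[0,\nu_i]$ when $X_s\in A_i$ and equals $u(s,X_s)$ otherwise. Plans are special cases of rules.

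**Lemma A3.** (a) The plan $u_i$ is a best reply to the other plans if and only if, a.e. on $\mathbb R_+\times A_i$,

$$
u=\nu_i\ \text{ where }v_i<\pi,\qquad u=0\ \text{ where }v_i>\pi.\tag{A3}
$$

In that case no rule earns more than $v_i(t,x)$, from any $(t,x)$.

(b) If $u^m\to u$ weak* and $\pi^m\to\pi$ in $L^1$, then $v_i^m\to v_i$ pointwise and $J_i^m\to J_i$. In particular, best replies exist.

*Proof.* (a) Let $Z'$ and $v_i'$ correspond to a rule $u'$. We have $\int_t^y(Z'_s/Z_s)(u'-u)\,ds=1-Z'_y/Z_y$. The Markov property and Fubini's theorem therefore give

$$
\mathbb E\int Z'(u'-u)\,v_i(s,X_s)\,ds=v_i(t,x)-\mathbb E\int Z'u\,\pi1_{A_i}\,ds .
$$

Since $u'=u$ outside $A_i$, it follows that

$$
v_i'-v_i(t,x)=\mathbb E\int_t^\infty Z'(u'-u)\big(\pi(s)-v_i(s,X_s)\big)\,ds .
$$

Under (A3), the integrand is nonpositive. If (A3) fails on a set of positive measure, correcting $u_i$ there gives a strict gain, because $\varphi>0$.

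(b) Let $w^m=u^m-u$. The second moment of $\int_t^sw^m(y,X_y)\,dy$ is the integral of $w^m\otimes w^m$ against a fixed integrable function. It tends to zero, since sums of product functions are dense in $L^1$. Hence $Z^m_s\to Z_s$ in probability. We may therefore replace $\pi^m,Z^m$ by $\pi,Z$ in the formula for $v_i^m$. What remains is the integral of $u^m$ against a fixed integrable function, which converges. Bounded convergence gives $J_i^m\to J_i$. ∎

**Lemma A4.** (a) For all $i$, $x$ and $s\le1$, we have $\mathbb P_x(X_s\notin A_i)\ge c\,e^{-Cd(x)^2/s}$. Started on $\Gamma$, the particle a.s. spends positive time outside $A_i$ in every initial interval.

(b) Let $\ell\le1$, and let $\zeta$ be the capture time for the intensity $\ell^{-2}1_{\{d\le\ell\}}$. There is $\gamma\in(0,1]$ such that

$$
\mathbb E_x\sigma\le Cd(x)^\gamma,\qquad\mathbb E_x\zeta\le C(d(x)+\ell)^\gamma .
$$

The constants depend only on $\Omega$, $D$ and $\theta$.

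*Proof.* (a) Integrate the lower bound in (A1) over the set in (1), with $\rho=\sqrt s$ and $\xi$ nearest to $x$. For $x\in\Gamma$, the fraction of $[0,s]$ spent outside $A_i$ then has mean at least $c$. So it is positive with probability at least $c$. Let $s\downarrow0$ and apply Blumenthal's zero-one law.

(b) Let $\ell\le\rho\le1$ and $d(x)\le\rho$. By (a), $\mathbb P_x(\sigma\le\rho^2)\ge c$. By (A2), a particle started on $\Gamma$ stays in $\{d\le\ell\}$ for a time $c\ell^2$ with probability at least $\frac12$. Hence $\mathbb P_x(\zeta\le2\rho^2)\ge2c_0$ for some $c_0>0$.

Put $f(\rho)=\sup_{d(x)\le\rho}\mathbb E_x\zeta$. Repeated trials with $\rho=1$ give $f\le1/c_0$. By (A2), choose $M>1$ such that the particle moves a distance $(M-1)\rho$ within time $2\rho^2$ with probability at most $c_0$. Stop at time $2\rho^2$ or at such a displacement, whichever comes first. The strong Markov property yields

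$$
f(\rho)\le2\rho^2+(1-c_0)f(M\rho).
$$

Choose $\gamma\le1$ with $(1-c_0)M^\gamma<1$. The finite number $\Phi=\sup_{\rho\ge\ell}f(\rho)\rho^{-\gamma}$ satisfies $\Phi\le\max\{1/c_0,\ 2+(1-c_0)M^\gamma\Phi\}$, so $\Phi\le C$. The same argument applies to $\sigma$, with $\ell$ arbitrarily small. ∎

**Lemma A5.** Let $Q$ be feasible for $\mu$.

(a) If $\psi\ge0$ and $e^{-\delta t}\psi$ is nonincreasing, then $\int\psi Q\,dt\le\int\psi\,d\mu$. In particular,

$$
\int e^{-rt}(p-k^f)Q\,dt\le\int\pi_pQ\,dt\le\int\pi_p\,d\mu.\tag{A4}
$$

(b) If $0\le\mu'\le\mu$, there is $Q'\le Q$, feasible for $\mu'$, with $\int(Q-Q')\,dt\le(\mu-\mu')(\mathbb R_+)$.

*Proof.* (a) Integrate (4) over the superlevel sets of $e^{-\delta t}\psi$, which are initial intervals. For (A4), note also that $\pi_p\ge e^{-rt}(p-k^f)$ a.e.

(b) Let $K(t)$ be the left side of (4), and let $M(t),M'(t)$ be its right sides for $\mu,\mu'$. Put $K''(t)=\sup_{s\le t}(K(s)-M'(s))^+$. The increments of $K''$ lie between 0 and those of $K$. Also $K-K''\le M'$ and $K''\le M-M'$. Differentiating splits $Q$ into $Q'$, feasible for $\mu'$, and $Q''$, feasible for $\mu-\mu'$. Apply (a) to $Q''$ with $\psi=1$. ∎

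## Appendix B. Proofs

### B.1 Proof of Proposition 1

Against open-loop rivals, every strategy reduces to a plan. So mutual best replies in plans form an equilibrium.

(a) Map $u$ to the set of profiles $u'$ that maximize

$$
\sum_i\int\!\!\int_{A_i}u'\,(\pi-v_i)\,dx\,dt,\tag{B1}
$$

where $v_i$ is computed from $u$. By Lemma A3(b) and dominated convergence, this correspondence has a weak* closed graph. By Theorem A2 it has a fixed point, and a fixed point satisfies (A3).

(b) Let $\mathcal P$ consist of the functions $0\le\pi\le2Be^{-rt}$ with $e^{-\delta t}\pi$ nonincreasing. It is convex and, by Helly's theorem, compact in $L^1$. Let $m^u(t)=\int uS\,dx$. Map $(u,Q,\pi)$ to the triples $(u',Q',\pi')$ such that:

- $u'$ maximizes (B1);
- $Q'$ maximizes $\mathcal W(Q')-\int\pi Q'$ over all paths with values in $[0,\alpha/\beta]$;
- $\pi'$ maximizes $\int\pi'(Q-m^u)$ over $\mathcal P$.

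Use the weak* topology for $u$ and $Q$. The graph is closed by Lemma A3(b) and the upper semicontinuity of the concave functional $\mathcal W$. Take a fixed point and put $p=P(q^c+Q)$. Then $u$ is an equilibrium for $\pi$. Moreover, $e^{-rt}(p-k^f)\le\pi$, with equality where $Q>0$. The upper bound on $Q$ does not bind, since $P(\alpha/\beta)<k^f$.

We have $Q=0$ wherever $\pi>Be^{-rt}$, so $\min\{\pi,Be^{-rt}\}$ also maximizes the third functional. Adding $Be^{-(r+\delta)T}e^{\delta t}1_{\{t<T\}}$ to it gives an element of $\mathcal P$, for every $T$. This proves (4) for $\mu=m^udt$. Since $0\in\mathcal P$, we also have $\int\pi m^u\le\int\pi Q$. Using (A4) and $\pi_p\le\pi$, we obtain

$$
\int\pi m^u\le\int\pi Q=\int e^{-rt}(p-k^f)Q\le\int\pi_pm^u\le\int\pi m^u .
$$

So Definition 2(b) holds, and $\pi_p=\pi$ a.e. where $m^u>0$. Replacing $\pi$ by $\pi_p$ leaves the payoffs at $u$ unchanged and raises no payoff from a deviation. Hence playing $u$ in every field is a reaction.

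In any reaction, $\int Q\le1$ by Lemma A5(a). The price is below $b$ only when total sales exceed $(\alpha-b)/\beta$. So $\{p<b\}$ has measure at most $\beta(1+S_0^c)/(\alpha-b)$, which gives $\pi_p\ge R^{-1}Be^{-rt}$. The other conditions defining $\Pi$ follow from the formula for $\pi_p$. ∎

### B.2 Proof of Theorem 2

**Step 1: properties of the price.** Fix $T_0>0$. There are positive constants $T_1,a,\eta,h_0$, the same along the sequence, with the following properties.

- **(P1)** The total variation of $\pi$ is uniformly bounded, and $\pi\ge a$ on $[0,T_1]$.
- **(P2)** $\pi(s)\le(2-\eta)\pi(t)$ whenever $t\le T_1$ and $t\le s\le t+h_0$.
- **(P3)** For each $\kappa\in(0,1)$ there are $\lambda\in(0,\kappa]$, independent of $\pi$, and $T=T(\pi,\kappa)\in[T_0,T_1]$, such that $\pi(s)\le\pi(s')+\kappa$ whenever $s'\in[T,T+\lambda]$ and $s\ge s'$.

In case (i), choose $T\ge T_0$ such that $\pi(T)\ge\pi(T_0)$ and $\pi(T)$ is within $\kappa/2$ of $\sup_{[T_0,\infty)}\pi$. The bound $\pi\le Be^{-rt}$ gives $T_1$ independent of $\kappa$, and right continuity gives $\lambda$. Property (P2) follows from the condition on jumps by compactness.

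In case (ii), the positive variation of $\pi$ is at most $\delta\int\pi\le\delta B/r$, and (P2) is immediate. Also $\pi(s)\le\pi(s')+B\delta(s-s')$ for $s\ge s'$. Choose a point $T^*$ as in case (i), with $T_0+1$ in place of $T_0$. Then $T^*\le T_0+1+r^{-1}\log R$. Take $\lambda=\min\{\kappa,\kappa/(2B\delta)\}$ and $T=T^*-\lambda$.

**Step 2: negligible events.** We use the time tolerance $\kappa$ and a strip width $\rho$. The letter $\varepsilon$ denotes any quantity that vanishes when first $\nu\to\infty$, then $\rho\to0$, and then $\kappa\to0$. These are upper limits, uniform in $t$, $\pi$ and the equilibrium.

Let $\sigma_t$ be the first visit to $\Gamma$ from time $t$ on, and let $i(t)$ be the owner of $X_t$. Let $O_t$ be the oscillation of $\pi$ on $[\sigma_t-\kappa,\sigma_t+\kappa]\cap\mathbb R_+$. The Markov property and the bound on the density of $X$ give

$$
\sup_s\mathbb P(|\sigma_t-s|\le\kappa)\le\|S_0\|_\infty\int_\Omega\mathbb P_x(\sigma\le2\kappa)\,dx\le\varepsilon,\qquad\mathbb EO_t\le\varepsilon.\tag{B2}
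$$

The second bound follows by integrating the first against $|d\pi|(s)$.

Call the time of a Poisson point $(s,z)$ with $z<\nu$ a *signal*. Let $\zeta_t^i$ be the first signal after $t$ at which $X_s\in A_i$ and $d(X_s)\le\rho$. Let $\chi$ be the first signal after $T$. Define $\mathcal G_t$ as the event that

$$
\sigma_t-\kappa\le\zeta_t^{i(t)}<\sigma_t,\qquad\sigma_t<\zeta_t^j\le\sigma_t+\kappa\ \text{ for some }j\ne i(t),\qquad\chi\le T+\lambda .
$$

We claim that $\mathbb P(\mathcal G_t^c)\le\varepsilon$. By continuity, the particle spends positive time in the strip $\{d\le\rho\}$ between $t$ and $\sigma_t$. By Lemma A4(a), it also spends positive time in the strip outside $A_{i(t)}$ between $\sigma_t$ and $\sigma_t+\kappa$. As $\nu\to\infty$, both sets of times contain signals with probability tending to one, and $\mathbb P(\chi>T+\lambda)=e^{-\nu\lambda}\to0$. As $\rho\to0$, the time of entry into the strip increases to $\sigma_t$. The bound on the density of $X_t$ makes these limits uniform in $t$.

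**Step 3: what a firm can guarantee.** Let $Y$ be an independent exponential time with mean $1/\nu$, and put $\pi_\nu(t)=\mathbb E\pi(t+Y)$. We claim that in every equilibrium

$$
J_i\ge\mathbb E[\pi_\nu(\vartheta);X_0\in A_i]-o(1),\tag{B3}
$$

uniformly in admissible $\vartheta$ and in $\pi$.

The payoff of a plan is nonincreasing in the intensities of the rivals. So firm $i$ can secure the payoff of its best reply to rivals pumping at full capacity. By Lemma A3, this is at least the payoff of any rule against them.

Let $\sigma^\rho<\sigma$ be the time of entry into the strip. Use the rule that pumps at intensity $\nu$ from $\vartheta\wedge\sigma^\rho$ on, and not before. A particle starting in $A_i$ is then captured by $i$ at time $\vartheta\wedge\sigma^\rho+Y$, except with probability $\varepsilon$. If $\vartheta\le\sigma^\rho$, this time equals $\vartheta+Y$. Otherwise both times are within $\kappa$ of $\sigma$, except with probability $\varepsilon$. Now (B2) gives (B3).

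**Step 4: the deviations.** Let $h>0$ be a constant, to be chosen in Step 5 independently of $\kappa,\rho,\nu$. Take a partition of $[0,T]$ of mesh at most $h$ that contains all multiples of $\Delta$ in $[0,T]$ and has at most $T_1/h+T_1/\Delta+2$ intervals. Let $t<t'$ be consecutive points. For the equilibrium capture time $\tau$, put

$$
\bar\tau=\min\{\tau,\chi,T+\lambda\},\qquad G(t)=\mathbb P(\bar\tau>\sigma_t+\kappa),
$$

$$
E_t=\{\sigma_t+\kappa<\tau\wedge t'\},\qquad E_t'=\{t<\tau<t',\ X_\tau\notin A_{i(t)}\}.
$$

Note that $G(T)=0$ and $E_t\subset\{\bar\tau>\sigma_t+\kappa\}$.

For each firm separately, consider the following deviation. The firm ignores all observations and follows its equilibrium plan, with two changes. From $t$ on, it raises its intensity to at least $\nu$ in its part of the strip. From $T$ on, it does so on its whole lease. The plans of its rivals cannot change before $t'$.

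We evaluate all $N$ deviations with the same path and the same Poisson points. On $\{\tau\le t\}$ nothing changes. On $\{\tau>t\}$ we have three facts.

1. On $\mathcal G_t$, if firm $i(t)$ deviates, it captures the particle at $\bar\tau\wedge\zeta_t^{i(t)}$. This happens before the particle leaves the lease, so retaliation is irrelevant.
2. On $\mathcal G_t\cap E_t$, if the firm $j$ from the definition of $\mathcal G_t$ deviates, it captures the particle at $\zeta_t^j<t'$. It earns at least $\pi(\sigma_t)-O_t$.
3. On $E_t'$, if the owner of $X_\tau$ deviates, it still captures the particle before $t'$. It earns at least $a$.

On $\mathcal G_t$, property (P3) gives $\pi(\tau)\le\pi(\bar\tau)+\kappa$. Hence

$$
\pi(\tau)-\pi\big(\bar\tau\wedge\zeta_t^{i(t)}\big)\le\kappa+O_t+\big(\pi(\bar\tau)-\pi(\sigma_t)\big)1_{\{\bar\tau>\sigma_t+\kappa\}} .
$$

Denote the expectation of the last term by $D_t$. No deviation is profitable. Add these $N$ inequalities, and recall that all payoffs are nonnegative. Using facts 1 and 2, and then facts 1 and 3, we obtain

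$$
\mathbb E[\pi(\sigma_t);E_t]\le D_t+\varepsilon,\qquad a\,\mathbb P(E_t')\le D_t+\varepsilon.\tag{B4}
$$

**Step 5: unraveling.** If $\sigma_t\ge t'$, then $\sigma_t=\sigma_{t'}$. Therefore

$$
\{\bar\tau>\sigma_t+\kappa\}\setminus E_t\subset\{\bar\tau>\sigma_{t'}+\kappa\}\cup\{|\sigma_t-t'|\le\kappa\}.
$$

Together with (B2) and (B4), this gives

$$
G(t)\le\mathbb P(E_t)+G(t')+\varepsilon,\tag{B5}
$$

$$
\mathbb E\big[2\pi(\sigma_t)-\pi(\bar\tau);E_t\big]\le B\,G(t')+\varepsilon.\tag{B6}
$$

The integrand in (B6) is always at least $-B$. By (P1) and (P2), it is at least $\eta a$ unless $\bar\tau>\sigma_t+h_0$. We now bound the probability of this exception.

Let $\kappa\le h_0/4$ and restart the particle at the stopping time $\sigma_t+\kappa$. The event $E_t$ is determined by then. Except with probability $\varepsilon$, the new starting point $y$ satisfies $d(y)\le\sqrt h$. For such $y$, Lemma A4(b) and (A2) give

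$$
\mathbb E_y\sigma_h\le h+C\,\mathbb E_y\,d(X_h)^\gamma\le Ch^{\gamma/2}.
$$

Suppose that $\sigma_t+h_0<\bar\tau\le\sigma_{t'}+\kappa$. Since $t'\le\sigma_t+\kappa+h$, the restarted path then has $\sigma_h>h_0/2$. By Markov's inequality,

$$
\mathbb P(E_t,\ \bar\tau>\sigma_t+h_0)\le G(t')+Ch^{\gamma/2}\,\mathbb P(E_t)+\varepsilon,
$$

where $C$ does not depend on $h$. Substituting into (B6), we get

$$
\eta a\,\mathbb P(E_t)\le(B+\eta a)\,Ch^{\gamma/2}\,\mathbb P(E_t)+(2B+\eta a)\,G(t')+\varepsilon .
$$

Fix $h$ so that $(B+\eta a)Ch^{\gamma/2}\le\eta a/2$. Then $\mathbb P(E_t)\le CG(t')+\varepsilon$, and (B5) yields

$$
G(t)\le C\,G(t')+\varepsilon .
$$

We have $G(T)=0$, and the number of intervals is bounded independently of $\kappa,\rho,\nu$. Hence $G(t)\le\varepsilon$ at every partition point. Since $D_t\le BG(t)$, (B4) also gives $\mathbb P(E_t')\le\varepsilon$.

**Step 6: conclusion.** As $\bar\tau\ge\tau\wedge T_0$, the events $\{\tau>\sigma+\kappa\}$ and $\{\tau\ge T_0\}$ each have probability at most $G(0)+\mathbb P(\sigma+1\ge T_0)$. Since $T_0$ is arbitrary, $(\tau-\sigma)^+\to0$ in probability.

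Suppose that the particle is captured before $T_0$ by a firm other than $i(0)$, say during $(t,t')$. Then $E_t'$ occurs or $\sigma\le t<\tau<T_0$. The latter event has probability at most $G(0)+\mathbb P(|\sigma-t|\le\kappa)\le\varepsilon$. Summing over the partition completes the proof of (a).

In case (i), part (a) and (B2) give

$$
\sum_iJ_i=\mathbb E\pi(\tau)\le\mathbb E\pi(\tau\wedge\sigma)+o(1)\le\sum_iW_i(\pi)+o(1),
$$

because $\tau\wedge\sigma$ is admissible. By (B3) and right continuity, $\liminf J_i\ge W_i(\pi)$ for each $i$. This proves (b). ∎

### B.3 Proof of Theorem 4

Put $\ell=\nu^{-1/2}$ and $v=\sum_jv_j$, so that $v(t,x)=\mathbb E_{t,x}\pi(\tau)$.

(a) Let $1\le\Lambda\le\nu/2$, $x\in A_i$ and $d(x)\le\Lambda\ell$. Each firm $j\ne i$ could pump at full capacity. Also $\pi(t+s)\ge e^{-r}\pi(t)/R$ for $s\le1$. Lemmas A3 and A4(a) therefore give

$$
\sum_{j\ne i}v_j(t,x)\ge\int_{\Lambda/\nu}^{2\Lambda/\nu}\nu e^{-\nu s}\pi(t+s)\,\mathbb P_x(X_s\notin A_i)\,ds\ge e^{-C_1\Lambda}\pi(t)
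$$

for some $C_1>0$. By (A3), almost everywhere,

$$
d(x)\le\Lambda\ell\ \text{ and }\ v(t,x)<(1+e^{-C_1\Lambda})\pi(t)\quad\Longrightarrow\quad u(t,x)=\nu.\tag{B7}
$$

We also use the following consequence of $\pi\in\Pi$:

$$
\pi(s)\le\pi(t)\big(1+R\delta(s-t)\big)\qquad(s\ge t).\tag{B8}
$$

Put $\eta=e^{-C_1}$. There are arbitrarily large $T$ with $\sup_{s\ge T}\pi(s)\le(1+\eta/4)\pi(T)$. Suppose that $u=\nu$ a.e. on $[t',T]\times\{d\le\ell\}$, which is vacuous for $t'=T$. Let $(t'-h)^+\le t\le t'$ and $d(x)\le\ell$. Lemma A4(b), applied at time $t'$, and (A2) give

$$
\mathbb E_{t,x}(\tau\wedge T-t)\le h+C(\ell+\sqrt h)^\gamma .
$$

Choose $h$ and $\nu_0$ so that $R\delta$ times this bound is at most $\eta/4$. By (B8),

$$
v(t,x)\le(1+\eta/4)\,\mathbb E_{t,x}\pi(\tau\wedge T)\le(1+\eta/4)^2\pi(t)<(1+\eta)\pi(t).
$$

So (B7) with $\Lambda=1$ extends the hypothesis from $t'$ to $(t'-h)^+$. By induction, and since $T$ is arbitrarily large, $u=\nu$ a.e. on $\mathbb R_+\times\{d\le\ell\}$.

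Now (B8) and Lemma A4(b) give $v(t,x)\le\pi(t)\big(1+C(d(x)+\ell)^\gamma\big)$ everywhere. Take $\Lambda=\gamma\log\nu/(4C_1)$. For large $\nu$,

$$
C\big((\Lambda+1)\ell\big)^\gamma<\nu^{-\gamma/4}=e^{-C_1\Lambda},
$$

so (B7) proves (a).

(b) Let $x\in A_i$, and let $Y$ be exponential with mean $1/\nu$. By (A2), $\mathbb P_x(\sigma\le Y)\le Ce^{-cd(x)/\ell}$. Firm $i$ could pump at full capacity, so

$$
v_i(t,x)\ge\mathbb E_x\big[\pi(t+Y);Y<\sigma\wedge g\big]\ge\pi(t)\Big(1+\frac g\nu-3e^{-\nu g}-Ce^{-cd(x)/\ell}\Big).
$$

If $d(x)\ge(2/c)\,\ell\log\nu$ and $\nu$ is large, this exceeds $\pi(t)$. Apply (A3). ∎

### B.4 Proof of Theorem 5

(a) The functional $\mathcal W$ is weak* upper semicontinuous and $\mathcal Q$ is compact, so a solution exists. By concavity, solutions are characterized by

$$
\int e^{-rt}(p^*-k^f)(\tilde Q-Q^*)\,dt\le0\qquad\text{for all }\tilde Q\in\mathcal Q.\tag{B9}
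$$

Since $P$ is nonincreasing and $\beta$-Lipschitz,

$$
|P(q)-P(q')|^2\le\beta\,\big(P(q)-P(q')\big)(q'-q).\tag{B10}
$$

Adding the inequalities (B9) for two solutions shows that their prices coincide. This is the monotonicity argument familiar from Lasry and Lions (2007).

(b) Take any $q^c$ and any reaction, and write $\pi=\pi_p\in\Pi$. All error terms below are uniform in these choices. Let $\tau$ be the capture time in a field drawn at random, so that $\mu$ is its law.

Define $\mu'(dt)=\mathbb E[e^{-\delta(\tau-\sigma)^+};\tau\in dt]$. By Theorem 2(a), the mass of $\mu-\mu'$ is $o(1)$. By Lemma A5(b), there is $Q'$ feasible for $\mu'$ with $\|Q-Q'\|_1=o(1)$. Moreover,

$$
\int_{[0,t]}e^{\delta s}\mu'(ds)=\mathbb E\big[e^{\delta(\tau\wedge\sigma)};\tau\le t\big]\le\mathbb E\big[e^{\delta(\tau\wedge\sigma)};\tau\wedge\sigma\le t\big].
$$

So $Q'$ is feasible for the law of the admissible time $\tau\wedge\sigma$. By (B9),

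$$
\int e^{-rt}(p^*-k^f)(Q-Q^*)\,dt\le o(1).\tag{B11}
$$

Next let $\tilde Q$ be feasible for the law of an admissible time $\vartheta$. The function $e^{-\delta t}\pi_\nu$ is nonincreasing, and $\|\pi_\nu-\pi\|_1\le C/\nu$ by (P1). By Definition 2(b), (B3) and Lemma A5(a),

$$
\begin{aligned}
\int e^{-rt}(p-k^f)Q\,dt=\int\pi\,d\mu&\ge\mathbb E\pi_\nu(\vartheta)-o(1)\ge\int\pi_\nu\tilde Q\,dt-o(1)\\
&\ge\int e^{-rt}(p-k^f)\tilde Q\,dt-o(1).
\end{aligned}
$$

The error does not depend on $\tilde Q$. The inequality therefore extends to the closure $\mathcal Q$, and in particular to $Q^*$. Adding it to (B11) gives

$$
\int e^{-rt}(p-p^*)(Q^*-Q)\,dt\le o(1).
$$

Now (B10) proves (b).

(c) By the Cauchy–Schwarz inequality,

$$
|J^c(q^c,p)-J^c(q^c,p^*)|\le M^cr^{-1/2}\Big(\int e^{-rt}|p-p^*|^2dt\Big)^{1/2}.
$$

By (b), this tends to zero uniformly in $q^c$ and the reaction, which proves (c). ∎

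### B.5 Proof of Theorem 6

By (6), $F$ is positive, strictly decreasing and convex, $F(\infty)=0$, and $F/H$ is nonincreasing. Also $F(0+)=\infty$. Indeed,

$$
\frac{1-H(t)}t\ge\frac{\mathbb P(X_0\in A_1,\ X_t\notin A_1)}t=\frac{\langle1_{A_1}-e^{tL}1_{A_1},\,1_{A_1}\rangle}{t\,|\Omega|}.
$$

The last expression tends to infinity as $t\downarrow0$, because $1_{A_1}$ is not in the form domain $W^{1,2}(\Omega)$.

**Construction.** Let $z^F=\alpha-k^f-\beta F$. This function is concave and increases from $-\infty$ to $\alpha-k^f>B$. Put

$$
y(t)=e^{-(r+\delta)t}z^F(t),\qquad\bar y(t)=\frac{\int_0^te^{(r+2\delta)s}y(s)\,ds}{\int_0^te^{(r+2\delta)s}\,ds}.
$$

Since $(z^F)'-(r+\delta)z^F$ is strictly decreasing, $y$ first increases from $-\infty$ and then decreases to 0. The average $\bar y$ increases as long as $y>\bar y$. It is eventually positive and tends to 0, so it cannot increase forever. Let $\bar t>0$ be the first time at which $y=\bar y$. It comes after the peak of $y$, so $y$ is positive and decreasing on $[\bar t,\infty)$.

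Define $\hat z(t)=e^{(r+\delta)t}\bar y(t)$ for $t\le\bar t$, and $\hat z(t)=z^F(t)$ for $t\ge\bar t$. This function is continuous, is at most $z^F$, and runs from $-\infty$ to $\alpha-k^f$. For $0<z\le B$, let

$$
\Psi(z)=\int_0^{r^{-1}\log(B/z)}\frac{\alpha-k^f-ze^{rs}}\beta\,ds .
$$

Then $\Psi(0+)=\infty$ and $\Psi(B)=0$. By the intermediate value theorem, there is $t_2>0$ with $0<\hat z(t_2)<B$ and $\Psi(\hat z(t_2))=H(t_2)$. Put

$$
t_1=\bar t\wedge t_2,\qquad z_0=\bar y(t_1),\qquad T^f=t_2+r^{-1}\log\big(B/\hat z(t_2)\big).
$$

Define $p^*$ and $Q^*$ as in the theorem, with $Q^*=0$ after $T^f$. The price is continuous, and $\int_{t_2}^{T^f}Q^*=H(t_2)$.

**Feasibility.** For $t\le t_1$,

$$
\beta\int_0^te^{\delta s}(F-Q^*)\,ds=\big(\bar y(t_1)-\bar y(t)\big)\int_0^te^{(r+2\delta)s}\,ds\ge0,
$$

with equality at $t_1$. On $(t_1,t_2)$ we have $Q^*=F$.

On $[t_2,T^f]$, put $U(t)=\int_t^{T^f}Q^*$. There $Q^*$ is positive and concave, hence log-concave, so the hazard rate $Q^*/U$ is nondecreasing. At $t_2$ it is at least $F/H$, because $\hat z\le z^F$. Thus $U/H$ is nonincreasing and falls from 1 to 0.

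Take an independent time $\Xi\in[t_2,T^f]$ with survival function $U/H$. The admissible time $\vartheta^*=\sigma\wedge\Xi$ has density $F$ before $t_2$ and $Q^*$ afterwards. Hence $Q^*$ is feasible for its law, and $Q^*\in\mathcal Q$.

**Optimality.** Let $\pi=e^{-rt}(p^*-k^f)$. By construction, $e^{-\delta t}\pi$ is nonincreasing. The path $\pi$ increases on $[0,t_1]$, is constant on $[t_2,T^f]$ and decreases afterwards.

If $t_1<t_2$, then $\pi$ is also nondecreasing on $[t_1,t_2]$. Otherwise the decreasing function $(z^F)'-rz^F$ would be negative from $t_2$ on. This would give $z^F<p^*-k^f$, that is $Q^*<F$, on $(t_2,T^f)$, contradicting $\int_{t_2}^{T^f}Q^*=H(t_2)$.

It follows that $\pi(\vartheta^*)=\max_{s\le\sigma}\pi(s)$ on every path. If $\tilde Q$ is feasible for the law of an admissible time $\vartheta$, then Lemma A5(a) gives

$$
\int\pi\tilde Q\,dt\le\mathbb E\pi(\vartheta)\le\mathbb E\pi(\vartheta^*)=\int\pi Q^*\,dt .
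$$

The last equality uses $\pi=z_0e^{\delta t}$ on $[0,t_1]$ and $\int_0^{t_1}e^{\delta t}(F-Q^*)\,dt=0$. Passing to the closure proves (B9), so $Q^*$ solves (5).

Sales by the cartel after $T^f$ at a rate of at most $(\alpha-b)/\beta$ leave $P(q^c+Q^*)$ unchanged. The same verification therefore applies to a cartel that waits. ∎

## References

Anderson, S.T., Kellogg, R., Salant, S.W. (2018). Hotelling under pressure. *Journal of Political Economy* 126, 984–1026.

Benchekroun, H., Elgersma, S., van der Meijden, G., Withagen, C. (2026). When OPEC leads and the fringe follows: a climate story. Tinbergen Institute Discussion Paper 2026-030/VIII.

Boucekkine, R., Fabbri, G., Federico, S., Gozzi, F. (2022). A dynamic theory of spatial externalities. *Games and Economic Behavior* 132, 133–165.

Bressan, A., Shen, W. (2009). Measure-valued solutions for a differential game related to fish harvesting. *SIAM Journal on Control and Optimization* 47, 3118–3137.

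Dasgupta, P., Heal, G. (1979). *Economic Theory and Exhaustible Resources*. Cambridge University Press.

Fabbri, G., Faggian, S., Freni, G. (2024). On competition for spatially distributed resources in networks. *Theoretical Economics* 19, 743–781.

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences* 38, 121–126.

Fudenberg, D., Tirole, J. (1985). Preemption and rent equalization in the adoption of new technology. *Review of Economic Studies* 52, 383–401.

Gaudet, G., Moreaux, M., Salant, S.W. (2002). Private storage of common property. *Journal of Environmental Economics and Management* 43, 280–302.

Gilbert, R. (1978). Dominant firm pricing policy in a market for an exhaustible resource. *Bell Journal of Economics* 9, 385–395.

Glicksberg, I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

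Groot, F., Withagen, C., de Zeeuw, A. (2003). Strong time-consistency in the cartel-versus-fringe model. *Journal of Economic Dynamics and Control* 28, 287–306.

Gyrya, P., Saloff-Coste, L. (2011). Neumann and Dirichlet heat kernels in inner uniform domains. *Astérisque* 336.

Hotelling, H. (1931). The economics of exhaustible resources. *Journal of Political Economy* 39, 137–175.

Kaffine, D., Costello, C. (2011). Unitization of spatially connected renewable resources. *B.E. Journal of Economic Analysis & Policy* 11(1).

Kemp, M.C., Long, N.V. (1980). Resource extraction under conditions of common access. In *Exhaustible Resources, Optimality, and Trade*. North-Holland.

Khalatbari, F. (1977). Market imperfections and the optimum rate of depletion of natural resources. *Economica* 44, 409–414.

Lasry, J.-M., Lions, P.-L. (2007). Mean field games. *Japanese Journal of Mathematics* 2, 229–260.

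Libecap, G.D., Wiggins, S.N. (1984). Contractual responses to the common pool: prorationing of crude oil production. *American Economic Review* 74, 87–98.

McMillan, J., Sinn, H.-W. (1984). Oligopolistic extraction of a common-property resource: dynamic equilibria. In *Essays in the Economics of Exhaustible Resources*. North-Holland.

Newbery, D.M.G. (1981). Oil prices, cartels, and the problem of dynamic inconsistency. *Economic Journal* 91, 617–646.

Reinganum, J.F., Stokey, N.L. (1985). Oligopoly extraction of a common property natural resource: the importance of the period of commitment in dynamic games. *International Economic Review* 26, 161–174.

Rosenthal, R.W. (1981). Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory* 25, 92–100.

Salant, S.W. (1976). Exhaustible resources and industrial structure: a Nash–Cournot approach to the world oil market. *Journal of Political Economy* 84, 1079–1093.

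Sinn, H.-W. (1984). Common property resources, storage facilities and ownership structures: a Cournot model of the oil market. *Economica* 51, 235–252.

Sturm, K.-T. (1996). Analysis on local Dirichlet spaces III. The parabolic Harnack inequality. *Journal de Mathématiques Pures et Appliquées* 75, 273–297.

Wiszniewska-Matyszkiel, A., Wrona, M. (2025). A cartel-fringe model in a nonrenewable resource economy with many fringe firms extracting from a common deposit. arXiv:2512.16006.
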